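# A Short Proof of Joint Convergence of Traffic State and Weight Vector in Learning-Based Dynamic Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Wu, Zhang and Jin asserts that semi-gradient SARSA routing over stabilizable parallel servers keeps the traffic bounded in the mean, while the weights converge to a bounded region. We give a proof of about one page. It uses a single Lyapunov function for all weight vectors, so the learning dynamics need not be analyzed, and it holds for every temperature and all step sizes. The statement needs one correction: the weights, assumed positive in the original, must be bounded away from zero. A separate counterexample shows that the traffic assertion is false without this correction.

## I. Introduction

A router that learns while it operates changes its policy in response to queues that its earlier policies produced. Stability of each fixed policy therefore does not settle stability during learning. Wu, Zhang and Jin [1] studied this problem for parallel servers controlled by a semi-gradient SARSA (SGS) algorithm. Their Theorem 1 asserts joint convergence of the traffic state and the weight vector. The argument uses two Lyapunov functions that depend on the weights, a small temperature, Harris recurrence, Lipschitz estimates and stochastic approximation. We ask two questions:

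1. Can the traffic be bounded without following the evolution of the weights?
2. Which hypotheses does the theorem need?

Earlier work comes from both queueing and learning. Stability of shortest-queue routing is classical [3]. For fixed weights, a weighted quadratic Lyapunov function handles the greedy rule [4] and softmax variants [5]. That function changes whenever the weights do. Van Kempen et al. [6] learn a routing weight for two servers, clip it to a compact interval, and update it only when the system is empty. Zhu and Tan [7] obtain a stability guarantee independent of the learning rule in a different model, max-pressure signal control.

On the learning side, [1] builds on the finite-state analysis of projected SARSA by Zhang et al. [8], who note that projection alone already bounds the error. The work closest to ours, apart from [1], is its sequel [2]. It treats a modified algorithm with a positive lower bound on the leading weights, again through a weight-dependent Lyapunov function and stochastic approximation.

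Our proof rests on one observation. Whatever the current weights, an arriving job joins a queue whose expected length, plus one, is within a constant *factor* of the shortest length plus one. A logarithm turns that factor into an *additive* constant, which the spare service capacity absorbs. This leads to the function
$$
U(x)=\sum_{n}\log\big((x_n+1)!\big),
$$
which does not involve the weights. Lyapunov functions with logarithmic increments are familiar in scheduling [9], and squaring a Lyapunov function to gain a moment is a standard device of the Foster–Lyapunov method [10]. The comparison with routing in proportion to service rates is taken from [1].

The contributions are as follows.

1. We prove joint convergence from two elementary lemmas and Dynkin's formula, with no condition on the temperature or the step sizes.
2. We show that the theorem of [1] fails as printed, so the lower bound on the weights that we add cannot be omitted.

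Section II specifies the model and the algorithm. Section III contains the theorem and its whole proof. Section IV gives the counterexample, and Section V concludes.

## II. Modeling and Formulation

We follow the notation of [1]. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

### A. System modeling

Jobs arrive in a Poisson stream of rate $\lambda>0$ and are routed to one of $N$ servers. Server $n$ has exponential service times of rate $\mu_n>0$ and holds $x_n(t)$ jobs at time $t$. Put $\mu=\sum_n\mu_n$. The system is *stabilizable* if $\lambda<\mu$. The traffic is *stable* if, for some finite $M$ and every initial condition,
$$
\limsup_{t\to\infty}\frac1t\int_0^t \mathsf E\|x(s)\|_1\,ds\le M. \tag{1}
$$
Here and in (5), [1] writes $\lim$. Its arguments concern upper bounds only, and we read both as upper limits.

### B. MDP formulation

Let $0=t_0<t_1<\cdots$ be the transition epochs, and let $x[k]=x(t_k)$. The action $a[k]$ is the server that receives the job if the next transition is an arrival. The cost of that transition is $\|x[k+1]\|_1(t_{k+1}-t_k)$, and the discount factor is $\gamma\in(0,1)$. The action value is approximated by
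$$
\hat Q(x,a;w)=w^T\phi(x,a),\qquad \phi_n(x,a)=(x_n+\mathbb I_{\{n=a\}})^2 .
$$
At temperature $\iota>0$, action $a$ has probability proportional to $\exp(-\hat Q(x,a;w)/\iota)$. Cancelling a common factor gives
$$
\pi_w(a|x)=\frac{e^{-q_a/\iota}}{\sum_b e^{-q_b/\iota}},\qquad q_a=w_a(2x_a+1). \tag{2}
$$
The reference vector $w^*\in\mathbb R^N$ is defined in [1] by a least-squares fit to the optimal action value. We use only that it is a fixed vector.

### C. Semi-gradient SARSA algorithm

The algorithm starts from a positive vector $w[0]$ with $\|w[0]\|<C_\Gamma$. It draws $a[k]$ from $\pi_{w[k-1]}(\cdot|x[k])$, where $w[-1]=w[0]$, and sets
$$
\begin{aligned}
\delta[k]&=\Big(\|x[k+1]\|_1(t_{k+1}-t_k)+\gamma\hat Q(x[k+1],a[k+1];w[k])\\
&\qquad\quad-\hat Q(x[k],a[k];w[k])\Big)\,\phi(x[k],a[k]),
\end{aligned}\tag{3}
$$
$$
w[k+1]=\Gamma\big(w[k]+\alpha_k\delta[k]\big). \tag{4}
$$
Here $\Gamma$ is the projection onto the ball of radius $C_\Gamma$.

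An update is *accepted* if $\|\delta[k]\|\le B_\alpha$, for a fixed $B_\alpha>0$. In that case $\alpha_k$ is the next unused term of a positive sequence with $\sum_j\tilde\alpha_j=\infty$ and $\sum_j\tilde\alpha_j^2<\infty$. Otherwise $\alpha_k=0$. In [1] the acceptance test is printed without the norm; Theorem 1 below holds however it is read.

The weights *converge to a bounded region* if, for some finite $B$ and every initial condition,
$$
\limsup_{k\to\infty}\mathsf E\|w[k]-w^*\|\le B. \tag{5}
$$

The weights are treated as positive throughout [1], but (4) does not preserve positivity, so some safeguard is needed. We say that the weights have a *floor* $\underline w>0$ if every iterate lies in
$$
\mathcal W=\{w:\ \|w\|\le C_\Gamma,\ \ w_n\ge\underline w\text{ for all }n\}.
$$
The floor may be arbitrarily small and may be enforced in any way that depends only on the past. For example, one may project onto $\mathcal W$, skip an offending update, or shorten the step as in [2]. A floor is already implicit in [1, Section III-A], where a bound on $\sum_n w_nx_n$ is used as a bound on $\|x\|_1$.

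## III. Joint Convergence Guarantee

**Theorem 1 (Joint convergence).** *Let $\lambda<\mu$, and run SGS with any temperature $\iota>0$ and any step sizes.*

*(a) If the weights have a floor $\underline w$, then (1) holds, with $M$ depending only on $\lambda,\mu_1,\dots,\mu_N,\iota,C_\Gamma$ and $\underline w$.*

*(b) With or without a floor, (5) holds with $B=C_\Gamma+\|w^*\|$.*

Part (a) does not use the form of the update (3), so it holds for any learning rule with iterates in $\mathcal W$. Sections III-A and III-B prove the two parts.

### A. Convergence of $x[k]$

**Lemma 1.** *Let $K=2(2C_\Gamma+N\iota)/\underline w$. For every $w\in\mathcal W$, state $x$ and server $n$,*
$$
\sum_a\pi_w(a|x)\log(x_a+2)\le \log K+\log(x_n+1).
$$

*Proof.* By (2), $\pi_w(a|x)\le e^{-(q_a-q_n)/\iota}$. Since $ue^{-u/\iota}\le\iota$ for $u\ge0$, we have $\pi_w(a|x)(q_a-q_n)\le\iota$; this is trivial if $q_a<q_n$. Summing over $a$ gives
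$$
\sum_a\pi_w(a|x)\,q_a\le q_n+N\iota\le(2C_\Gamma+N\iota)(x_n+1).
$$
As $x_a+2\le 2q_a/\underline w$, it follows that $\sum_a\pi_w(a|x)(x_a+2)\le K(x_n+1)$. Concavity of the logarithm finishes the proof. ∎

With $e_n$ the $n$th unit vector, the generator under $\pi_w$ is
$$
\mathcal L_wf(x)=\lambda\sum_a\pi_w(a|x)\big[f(x+e_a)-f(x)\big]+\sum_{n:\,x_n>0}\mu_n\big[f(x-e_n)-f(x)\big].
$$

**Lemma 2.** *Let $\lambda<\mu$ and $U(x)=\sum_n\log((x_n+1)!)$. There is a finite $M$ such that*
$$
\mathcal L_w(U^2)(x)\le M-\|x\|_1\qquad\text{for all }x\text{ and all }w\in\mathcal W .
$$

*Proof.* An arrival at server $a$ raises $U$ by $\log(x_a+2)$. A departure from server $n$ lowers it by $\log(x_n+1)$, an expression that vanishes when $x_n=0$. Averaging Lemma 1 over $n$ with coefficients $\mu_n/\mu$ therefore gives
$$
\mathcal L_wU(x)\le\lambda\log K-\Big(1-\frac\lambda\mu\Big)\sum_n\mu_n\log(x_n+1).
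$$
The right side does not involve $w$, and it is at most $-1$ once $\|x\|_1$ is large.

A jump that changes $U$ by $d$ changes $U^2$ by $2Ud+d^2$. Here $|d|\le\log(\|x\|_1+2)$, and the total jump rate is at most $\lambda+\mu$. Also $U(x)\ge\|x\|_1\log2$, because $(j+1)!\ge2^j$. Since $2\log 2>1$, we obtain
$$
\mathcal L_w(U^2)(x)\le-(2\log2)\|x\|_1+(\lambda+\mu)\log^2(\|x\|_1+2)\le-\|x\|_1
$$
outside a finite set of states that does not depend on $w$. On that set, $\mathcal L_w(U^2)(x)+\|x\|_1$ is bounded uniformly in $w$, because the jump rates are bounded. ∎

*Proof of Theorem 1(a).* For $s\in[t_k,t_{k+1})$, put $v(s)=w[k-1]$, the vector used to draw $a[k]$. Work in the filtration that reveals $a[k]$, and with it $w[k]$, only at time $t_{k+1}$. The law of the holding time does not depend on $a[k]$. Hence, given the history at time $s$, the pending action still has law $\pi_{v(s)}(\cdot|x(s))$, and the jump rates of $x$ are those of $\mathcal L_{v(s)}$.

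Dynkin's formula applies, since $U^2$ has polynomial growth and the number of jumps by time $t$ is dominated by a Poisson variable. With Lemma 2 it gives
$$
\begin{aligned}
0\le\mathsf E\,U(x(t))^2&=U(x[0])^2+\mathsf E\int_0^t\mathcal L_{v(s)}(U^2)(x(s))\,ds\\
&\le U(x[0])^2+Mt-\int_0^t\mathsf E\|x(s)\|_1\,ds .
\end{aligned}
$$
Divide by $t$ and let $t\to\infty$. ∎

### B. Convergence of $w[k]$

*Proof of Theorem 1(b).* Every iterate has norm at most $C_\Gamma$. Thus $\|w[k]-w^*\|\le C_\Gamma+\|w^*\|$ for every $k$, on every sample path. ∎

This is the projection bound noted in [8]. It suffices because Theorem 1 of [1] asserts only that some finite $B$ exists. The proof in [1] ends with a particular constant, derived under an extra smallness condition on the cost. That constant is not part of the theorem, and we make no claim about it.

**Remark 1 (Initial weights).** The same $M$ works if only $w[0]$ lies below the floor. Start the argument at $t_2$; the interval $[0,t_2]$ adds at most $2(\|x[0]\|_1+1)/\lambda$ to the expected integral.

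**Remark 2 (Converse).** Under any routing, $\|x(t)\|_1\ge(A(t)-D(t))^+$, where the arrivals $A$ and the potential departures $D$ are independent Poisson processes of rates $\lambda$ and $\mu$. If $\lambda\ge\mu$, the mean of the right side tends to infinity by the central limit theorem. So stabilizability is also necessary for (1).

## IV. Counterexample Without a Floor

Positivity of the weights does not suffice for (1). One update can make a weight very small. The corresponding queue then grows so long that further updates are rejected for a long time.

**Proposition 1.** *Consider the stabilizable system with $N=2$, $\lambda=8$, $\mu_1=1$ and $\mu_2=8$. Fix any $\iota,\gamma,B_\alpha,C_\Gamma$ and any step sizes with $\tilde\alpha_0>0$. Run SGS without a floor, treating in any manner the updates that would leave $\mathbb R^2_{>0}$. Then $\mathsf E\,x_1(t)\to\infty$ for some initial state and some positive initial weights. In particular, (1) fails.*

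*Proof.* Take $x[0]=(m-1,0)$ and $w[0]=(\eta,\eta)$, where $m$ is large and $0<\eta<\min(C_\Gamma/2,\tilde\alpha_0B_\alpha)$. Below, $C$ denotes constants that depend only on $B_\alpha$.

*Step 1: the first update can make $w_1$ small.* Let $G$ be the event that $a[0]=a[1]=1$ and the first transition is an arrival. It has positive probability and is independent of the exponential variable $t_1$. On $G$ we have $x[1]=(m,0)$, $\delta_2[0]=0$ and
$$
\varepsilon:=\eta+\tilde\alpha_0\delta_1[0]=\eta+\tilde\alpha_0m^2\big(mt_1+\gamma\eta(m+1)^2-\eta m^2\big).
$$
This is an increasing affine function of $t_1$, and for large $m$ it is negative at $t_1=0$. So, given $G$, the density of $\varepsilon$ has a positive lower bound on $(0,\eta)$. When $\varepsilon\in(0,\eta)$, we have $t_1\le\eta m$, the update is accepted, and $w[1]=(\varepsilon,\eta)$.

*Step 2: with frozen weights, queue 1 becomes long.* Condition on $G$ and on a value $\varepsilon>0$ such that $L:=\eta/(3\varepsilon)\ge m$. Let $y(s)$ be the state at time $t_1+s$ if the weights are frozen at $w[1]$. Couple it to equal $x(t_1+s)$ until the next accepted update.

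If $y_1\le L$, then $\varepsilon(2y_1+1)\le\eta$, so by (2) jobs join queue 1 at rate at least $4$. This also holds before the first jump, since $a[1]=1$. The drift of $h=2^{-y_1}$ is then at most $-2h+h=-h$. If $y_1>L$, the drift is at most $h\le-h+2^{1-L}$. Consequently
$$
\mathsf E\,2^{-y_1(s)}\le2^{-m}e^{-s}+2^{1-L}\le3\cdot4^{-r(s)},\qquad r(s):=\tfrac12\min(m+s,L).
$$
Markov's inequality gives
$$
\mathsf P\big(y_1(s)\le r(s)\big)\le3\cdot2^{-r(s)},\qquad\text{and hence}\qquad \mathsf E\,(1+y_1(s))^{-3}\le C\,r(s)^{-3}. \tag{6}
$$

*Step 3: the weights probably stay frozen for time $L^2$.* Consider a transition out of a state $y$, and condition on its two states and two actions. By (3), $\delta_1$ is affine in the holding time, with slope at least $(y_1-1)y_1^2$. The holding time has density at most $\lambda+\mu=17$. So the update is accepted with probability at most $C(1+y_1)^{-3}$; for $y_1\le1$ this is trivial.

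Jumps occur at rate at most $17$ and change $1+y_1$ by a factor of at most $2$. Sum over the holding intervals that begin in $[0,L^2]$ and use (6). The probability that any of them yields an accepted update is at most
$$
Cm^{-3}+C\int_0^{L^2}r(s)^{-3}ds\le C(m^{-2}+L^{-1})\le C/m .
$$
Fix $m$ so large that $C/m+3\cdot2^{-m/2}\le1/2$. Since $r(s)=L/2$ for $s\ge L$,
$$
\mathsf P\big(x_1(t_1+s)>L/2\ \big|\ G,\varepsilon\big)\ge\tfrac12\qquad\text{for }L\le s\le L^2. \tag{7}
$$

*Step 4: average over $\varepsilon$.* For large $t$, every $L\in[\sqrt t,t/2]$ satisfies $m\le L\le t-t_1\le L^2$. By Step 1 and (7), there is a constant $c>0$, independent of $t$, such that
$$
\mathsf E\,x_1(t)\ge c\int_{2\eta/(3t)}^{\eta/(3\sqrt t)}\frac{d\varepsilon}{\varepsilon}=c\log\frac{\sqrt t}{2}\longrightarrow\infty .
$$
On the paths counted here, the only accepted update up to time $t$ is the first, and it keeps the weights positive. The treatment of nonpositive updates is therefore irrelevant. ∎

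**Remark 3 (Other acceptance tests).** The failure persists under two other readings of [1].

(i) The proofs in [1] accept an update when $\|x[k]\|\le R$ and $t_{k+1}-t_k\le B_T$, for constants $R$ and $B_T$. For large $R$, take $m=\lfloor R\rfloor+1$ and also $\eta\le B_T/m$. Steps 1 and 2 are unchanged, and a second update requires $y_1$ to reach $m-1$. Since $2^{-y_1(s)}-2^{1-L}s$ is a supermartingale, this happens by time $L^2$ with probability at most $\frac12+2^{m-L}L^2$. So (7) holds with $\frac14$ in place of $\frac12$ for large $L$, and Step 4 applies.

(ii) Suppose that $\delta[k]\le B_\alpha$ is read coordinatewise and (4) is applied regardless of sign. For large $m$, the event $G\cap\{-\eta<\varepsilon<-\eta/2\}$ has positive probability, and on it $w[1]=(\varepsilon,\eta)$. Afterwards, while $x_1\ge m$ and all actions equal $1$,
$$
\delta_1\ge\tfrac\eta2(x_1+1)^2\big((x_1+1)^2-\gamma(x_1+2)^2\big)>B_\alpha .
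$$
The weights thus stay frozen, and action $2$ has probability at most $e^{-\eta x_1/\iota}$. With positive probability, an $M/M/1$ queue with arrival rate $8$ and service rate $1$, started at $m$, never falls below $m$ and grows linearly. Along such a path $\prod_k(1-e^{-\eta x_1[k]/\iota})>0$. Hence $x_1(t)\to\infty$ with positive probability, and (1) fails.

## V. Conclusion

Once the weights are kept away from zero, the joint convergence theorem of [1] follows from one drift inequality for $U^2$, uniform in the weights, together with the projection bound. Without that safeguard the traffic assertion is false. Whether the weights converge to a point, and how good the resulting policy is, are stronger questions that this argument does not address.
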